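# Monitoring through a Noisy Channel: An Exponentially Fast Folk Theorem for Encoder-Assisted Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When signals never prove a deviation, cooperation in a repeated game with discount factor $\delta$ has a cost of order at least $1-\delta$. We show that this cost becomes exponentially small if a non-strategic encoder observes the actions and addresses the players through a noisy public channel of any positive capacity. Assume that the feasible and individually rational set has nonempty interior. Then every feasible, strictly individually rational utility vector lies within $e^{-c/(1-\delta)}$ of an exact Nash equilibrium utility for $\delta$ near one, whatever the private monitoring.

We then bound the best exponent at a unique, strictly individually rational welfare optimum, when signal supports do not depend on the actions. The lower bound requires that monitoring be public, or that no player receive his highest utility at the optimum. The two bounds are one-dimensional integrals, and they coincide for two players. They also coincide for more players if each is observed equally well by all his opponents and correlation does not lower the min-max levels. The channel enters only through the largest divergence between two of its rows. The formula is applied to the prisoner's dilemma.

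## 1 Introduction

Noise makes cooperation costly. In a repeated prisoner's dilemma with perfect monitoring, patient players cooperate forever and the punishment is never used. If every signal can also occur when nobody defects, punishments sometimes fall on innocent players. The loss may vanish as the discount factor $\delta$ tends to one, but only at a polynomial speed [13, 21].

Le Treust and Lasaulce [15] proposed to repair a poor monitoring structure by adding an encoder, such as a base station, which sees the actions and sends a public signal. Their encoder describes the whole play over a noiseless channel, and their players do not discount. Two questions then remain. What can the encoder achieve when its own channel is noisy and delay is costly? And which feature of the channel determines its value to the players?

We answer with two results. Theorem 1 is a folk theorem with an exponentially small error. It holds for any monitoring structure, under the usual interiority condition, at all feasible and strictly individually rational utilities. Theorem 2 concerns the exponent of the welfare loss at a social optimum $a^\star$ with utilities $u^\star$. For two players, under the assumptions listed in the abstract, this loss is $\exp\{-(\mathcal E+o(1))/(1-\delta)\}$, where

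$$
\mathcal E=\min_i\int_0^{u_i^\star-\upsilon_i}\ \min_{\alpha:\ z+g_i(\alpha)>0}\ \frac{C_1+D_i(\alpha)}{z+g_i(\alpha)}\,dz .
$$

Here $i$ ranges over the players who have a profitable deviation from $a^\star$, and $\upsilon_i$ is the min-max level. The mixed action $\alpha$ gains $g_i(\alpha)$ and creates a divergence $D_i(\alpha)$ in the opponent's signal. The constant $C_1$ is the largest divergence between two rows of the channel.

Sec. 2 discusses earlier work. Sec. 3 gives the model and Theorem 1. Sec. 4 states Theorem 2 and applies it to the prisoner's dilemma, and Sec. 5 concludes. Proofs are in the appendices.

## 2 Related works

A first line of work concerns the speed of folk theorems. Under imperfect public monitoring, Hörner and Takahashi [13] show that $(1-\delta)^{1/2}$ is the tight rate at strictly individually rational utilities. Sugaya and Wolitzky [21, 22] obtain polynomial lower bounds that survive private signals and mediation. Abreu, Milgrom and Pearce [1] show that delaying signals can reduce the loss. In these models the noise acts before the information can be processed. Here an encoder with memory stands before the noise, so a single deviation can produce an unbounded amount of evidence.

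A second line comes from statistics and information theory. Lorden [17] relates the delay in detecting a change to the frequency of false alarms. The constant $C_1$ appears in Burnashev's exponent [3], and a closely related divergence governs frame synchronization [4]. We use Hoeffding's test [12] and the standard change-of-measure argument. In our problem the law after the change is chosen by a deviator, and those who run the tests must be willing to act on them.

Our construction also borrows from the theory of repeated games. It uses review periods [19], self-generation [2] and transfers along hyperplanes [8]. The idea of making a player's utility independent of his own reports comes from [5, 14] and from belief-free equilibria [7].

Finally, the encoder is that of [15]. A companion paper [16] studies the reconstruction of monitoring through a noisy channel. Intervention devices [23] act directly on utilities, which our encoder cannot do. Hernández and von Stengel [11] study channel codes as equilibria of a common-interest game. We know of no earlier exponent for the equilibrium loss of an encoder-assisted game.

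## 3 Exponential convergence over a noisy channel

### 3.1 Methodology

There are $K\ge2$ players. Player $k$ has a finite action set $\mathcal A_k$ with at least two elements, and a utility $u_k:\mathcal A=\prod_l\mathcal A_l\to[0,1]$. The monitoring structure is a map $\daleth:\mathcal A\to\Delta(\mathcal S_1\times\dots\times\mathcal S_K)$, with marginals $\daleth_k$. The channel is a map $V:\mathcal X\to\Delta(\mathcal S_0)$. All alphabets are finite.

We assume that the entries of $V$ are positive and that its rows are not all equal. With $D$ the Kullback–Leibler divergence in nats, put

$$
C_1=\max_{x,x'}D(V_x\|V_{x'})=D(V_{x_1}\|V_{x_0})\in(0,\infty).
$$

At each stage the encoder chooses an input $x$ and the players simultaneously choose a profile $a$. Then $s_0\sim V_x$ and $(s_1,\dots,s_K)\sim\daleth(\cdot|a)$ are drawn independently. Player $k$ observes $(a_k,s_k,s_0)$, and the encoder observes $(a,s_0)$. Monitoring is *public* if all the $s_k$ coincide. In that case the encoder observes this signal too. Everybody has perfect recall and may randomize privately.

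**Definition 1 (Equilibrium utilities).** Let $\sigma$ be a strategy of the encoder and $\tau$ a strategy profile of the players. Their utility vector is $\mathbb E_{\sigma,\tau}\big[(1-\delta)\sum_{t\ge1}\delta^{t-1}u(a_t)\big]$. We denote by $NE^\delta$ the set of these vectors, over all pairs such that $\tau$ is a Nash equilibrium given $\sigma$.

As in [15], the encoder has no utility and is committed to $\sigma$.

**Definition 2 (Min-max levels).** The independent and correlated min-max levels are

$$
\upsilon_i=\min_{\alpha_{-i}\in\prod_{j\neq i}\Delta(\mathcal A_j)}\ \max_{a_i}u_i(a_i,\alpha_{-i}),
\qquad
\upsilon_i^c=\max_{\alpha_i\in\Delta(\mathcal A_i)}\ \min_{a_{-i}}u_i(\alpha_i,a_{-i}).
$$

We have $\upsilon_i^c\le\upsilon_i$, with equality when $K=2$. Let $(\bar\alpha^i_j)_{j\ne i}$ attain $\upsilon_i$. Put $\mathcal U=\operatorname{conv}u(\mathcal A)$ and $\mathcal U^\star=\{v\in\mathcal U: v_k\ge\upsilon_k\ \forall k\}$. **Throughout, $\mathcal U^\star$ is assumed to have nonempty interior.**

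### 3.2 A folk theorem with exponentially small error

**Theorem 1.** *Let $\daleth$ be arbitrary and let $\rho>0$. For all $\delta$ close enough to one, every $v\in\mathcal U$ with $v_k\ge\upsilon_k+\rho$ for all $k$ satisfies*

$$
\operatorname{dist}(v,NE^\delta)\le\exp\Big\{-\frac{\rho\,C_1}{20(1-\delta)}\Big\}.
$$

The statement covers the boundary of $\mathcal U$, including the strictly individually rational part of the Pareto frontier. No information constraint appears, because the encoder does not describe the play. It sends $x_0$ while the players conform and $x_1$ after a deviation. Deterrence tolerates a delay of order $1/(1-\delta)$, and over that many stages the two inputs are distinguished with exponentially small error. The proof is in App. A.

## 4 The exponent of the welfare loss

### 4.1 Formulation and main result

Fix welfare weights $\lambda\in\mathbb R^K$. This section assumes the following.

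- **(H1)** A unique profile $a^\star$ maximizes $\lambda\cdot u$. It is not a stage Nash equilibrium, and $u^\star=u(a^\star)$ satisfies $u_k^\star>\upsilon_k$ for all $k$.
- **(H2)** For each $k$, the support of $\daleth_k(\cdot|a)$ does not depend on $a$.

Assumption (H2) allows any correlation between the signals, and it allows blind players.

**Definition 3 (Welfare loss).** $\mathcal L(\delta)=\inf_{v\in NE^\delta}\lambda\cdot(u^\star-v)$.

For $\alpha\in\Delta(\mathcal A_i)$ and $j\ne i$, define

$$
g_i(\alpha)=u_i(\alpha,a^\star_{-i})-u_i^\star,
\qquad
D_{ij}(\alpha)=D\big(\daleth_j(\cdot|\alpha,a^\star_{-i})\,\big\|\,\daleth_j(\cdot|a^\star)\big).
$$

Player $i$ is *tempted* if $\max_\alpha g_i(\alpha)>0$.

**Definition 4 (Exponents).** For a tempted player $i$, a continuous function $f:\Delta(\mathcal A_i)\to[0,\infty)$ and a level $\upsilon<u_i^\star$, let

$$
\mathcal E_i(f,\upsilon)=\int_0^{u_i^\star-\upsilon}\varphi(z)\,dz,
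\qquad
\varphi(z)=\min_{\alpha:\ z+g_i(\alpha)>0}\frac{C_1+f(\alpha)}{z+g_i(\alpha)}. \tag{1}
$$

With $i$ ranging over the tempted players, put

$$
\mathcal E^-=\min_i\min_{j\ne i}\mathcal E_i(D_{ij},\upsilon_i),
\qquad
\mathcal E^+=\min_i\mathcal E_i\big(\max_{j\neq i}D_{ij},\upsilon_i^c\big).
$$

Since $1/\varphi(z)=\max_\alpha (z+g_i(\alpha))/(C_1+f(\alpha))$, the function $\varphi$ is finite, positive, continuous and decreasing on $[0,\infty)$.

**Theorem 2 (Exponent of the folk theorem).** *Assume (H1) and (H2).*

*(i) $\limsup_{\delta\to1}(1-\delta)\ln(1/\mathcal L(\delta))\le\mathcal E^+$.*

*(ii) If monitoring is public, or if $u_k^\star<\max_a u_k(a)$ for every $k$, then $\liminf_{\delta\to1}(1-\delta)\ln(1/\mathcal L(\delta))\ge\mathcal E^-$.*

*Suppose that the condition of (ii) holds, and that each tempted $i$ has $\upsilon_i=\upsilon_i^c$ and $D_{ij}$ independent of $j$. These last two properties are automatic for two players. Then $\mathcal E^-=\mathcal E^+=:\mathcal E$ and*

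$$
\mathcal L(\delta)=\exp\Big\{-\frac{\mathcal E+o(1)}{1-\delta}\Big\}.
$$

To interpret (1), measure time in units of $1/(1-\delta)$ stages, and let $z$ be the deviator's past gains, with interest. While he plays $\alpha$, the quantity $z$ grows at speed $z+g_i(\alpha)$, and player $j$ collects evidence at speed $C_1+D_{ij}(\alpha)$. The deviation pays if $z$ exceeds $u_i^\star-\upsilon_i$ before punishment begins. The integral is therefore the least evidence that a profitable deviation must leave.

Two features of the formula deserve mention. First, the channel matters through $C_1$ rather than its capacity. When the bounds meet, describing the deviation can do no better than repeating an alarm. Second, the opponents' private signals are not pooled. A player can communicate only by leaving $a^\star$, which is the very event that must be rare.

The main difficulty is (ii) under private monitoring. A player must act on private evidence although he knows that, in equilibrium, nobody has deviated. App. C makes him exactly indifferent about doing so, without the encoder seeing his signals. Under (H2), no signal contradicts the opponents' strategies. As in [20], our equilibria are thus optimal after every history consistent with a player's own strategy.

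The next result shows that the exponential speed requires a long memory. Its proof is a bounded-likelihood-ratio argument of the kind used in [18, 21].

**Proposition 1.** *Assume (H1), and that the support of $\daleth(\cdot|a)$ does not depend on $a$. Suppose the law of each input depends only on the date, the past public signals and the last $m$ action profiles. Then every equilibrium has welfare loss at least $c\,V_{\min}^{\,m}(1-\delta)$. Here $V_{\min}$ is the smallest entry of $V$, and $c>0$ depends only on $u$, $\lambda$ and $\daleth$.*

This covers the game without an encoder ($m=0$) and block codes of any fixed length. The players' own signals thus give exponent zero by themselves. Combined with a weak channel, however, they multiply its value by an unbounded factor.

**Proposition 2.** *Assume (H1) and (H2). Suppose that, for every tempted $i$ and every $j\ne i$, the vectors $\daleth_j(\cdot|a_i,a^\star_{-i})$, $a_i\in\mathcal A_i$, are linearly independent. As $C_1\to0$, both $\mathcal E^-$ and $\mathcal E^+$ are asymptotic to $\frac12C_1\ln(1/C_1)$.*

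For blind players, both bounds are linear in $C_1$.

### 4.2 Application to the repeated prisoner's dilemma

Consider the game of [15], with $\lambda=(1,1)$. The exponents are unchanged by rescaling the utilities.

| | L | R |
|---|---|---|
| **T** | (3, 3) | (0, 4) |
| **B** | (4, 0) | (1, 1) |

Each player sees the other's action through a binary symmetric channel with crossover probability $q\in(0,\frac12]$. The encoder's channel is binary symmetric with crossover probability $r\in(0,\frac12)$, so $C_1=(1-2r)\ln\frac{1-r}{r}$. Let $d$ be the binary divergence. Theorem 2 gives

$$
\mathcal E=\int_0^2\min_{0\le x\le1}\frac{C_1+d\big(q+(1-2q)x\,\|\,q\big)}{z+x}\,dz,
$$

where $x$ is the probability of defecting. Put $d_q=(1-2q)\ln\frac{1-q}{q}$.

- *Blind players, $q=\frac12$.* Then $\mathcal E=C_1\ln3$, which is about $1.93$ for $r=0.1$.
- *Weak private signals, $5d_q\le C_1$.* The divergence is convex in $x$, with value $d_q$ and slope $2d_q$ at $x=1$. So $x=1$ is optimal exactly when $2d_q(z+1)\le C_1+d_q$. This holds on all of $[0,2]$, and $\mathcal E=(C_1+d_q)\ln3$.
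- *Strong private signals, $5d_q>C_1$.* For $z$ near $2$ the optimal $x$ is below one. The most dangerous deviator eventually defects only part of the time, to postpone detection.

## 5 Conclusion

An encoder that sees the actions turns a polynomial cost of imperfect monitoring into an exponentially small one, over any noisy public channel of positive capacity. Under the conditions of Theorem 2, the exponent is the integral (1).

We have not determined the exponent when a deviator's opponents observe him with unequal precision, or when correlation lowers his min-max level. In the latter case the punishment level itself depends on secret correlation [10]. We also do not know whether the condition in Theorem 2(ii) can be removed.

## Appendix A. Proof of Theorem 1

In all proofs, $o(1)$ refers to $\delta\to1$ with the other constants fixed. It is uniform over histories and strategies. Continuation utilities are normalized, and conditioned on the entire past.

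### A.1 The settlement phase

**Lemma 1.** *Let $\mathcal W_0\subset\operatorname{int}\mathcal U^\star$ be compact and let $\xi>0$. For $\delta$ close to one, there is a profile $\tau^\circ$, depending only on the channel outputs, with two properties.*

*(a) For each $w\in\mathcal W_0$, some encoder $\sigma^w$ makes $\tau^\circ$ an equilibrium with utility exactly $w$.*

*(b) For each $i$, some encoder $\sigma^i$ holds every strategy of $i$ against $\tau^\circ_{-i}$ to at most $\upsilon_i+\xi$.*

*Proof.* We may take $\mathcal W_0$ convex. Let $\mathbb B_r$ be the closed Euclidean ball of radius $r$. Choose $r>0$ with $\mathcal W_0+\mathbb B_{3r}\subset\mathcal U^\star$, and put $\mathcal W=\mathcal W_0+\mathbb B_r$.

**Transfers.** For every unit vector $\nu$ we construct a product distribution $\alpha^\nu$ and a map $y^\nu:\mathcal A\to\mathbb R^K$, bounded uniformly in $\nu$. The profile $\alpha^\nu$ will be a Nash equilibrium of $u+y^\nu$, and

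$$
\nu\cdot y^\nu\equiv0,\qquad \mathbb E_{\alpha^\nu}[y^\nu]=0,\qquad \nu\cdot u(\alpha^\nu)\ge\max_{w\in\mathcal W}\nu\cdot w+r. \tag{2}
$$

Given $\alpha$, the transfer $f_k(a_k)=u_k(\alpha)-u_k(a_k,\alpha_{-k})$ has mean zero and makes $k$ indifferent. It can be balanced by giving $-\nu_kf_k/\nu_l$ to a player $l\ne k$, whose incentives are unaffected.

For $\nu$ near the coordinate vector $e_i$, take a pure profile maximizing $u_i$. For $\nu$ near $-e_i$, take $\bar\alpha^i$ together with a best reply of $i$. In both cases $i$ needs no incentive, and he balances all the others. The inequality in (2) holds with $2r$ at $\pm e_i$, hence with $r$ nearby. Every other $\nu$ has two coordinates uniformly bounded away from zero. Take then a pure maximizer of $\nu\cdot u$, and use these two players for balancing.

**Decomposition.** Write $w\in\mathcal W$ as $c+s\nu$, with $c\in\mathcal W_0$, $0\le s\le r$ and $\|\nu\|=1$. For $b>0$ let

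$$
w'(a)=w+b\big(w-u(\alpha^\nu)+y^\nu(a)\big).
$$

By (2), $\|w'(a)-c\|^2\le s^2-2sbr+Gb^2$ for a constant $G$. The right side is convex in $s$. Checking $s=0$ and $s=r$ shows that it is at most $r^2(1-b)$ for small $b$.

Fix a small $b_0$ and put $\omega=rb_0/8$. Then $w'(a)\in\mathcal W':=\mathcal W_0+\mathbb B_{r-4\omega}$ for all $b\in[b_0,2b_0]$. For $\delta$ near one, choose $N$ such that $b=\delta^{-N}-1$ lies in this interval.

**Messages.** Take as messages the points of a finite $\omega$-net of $\mathcal W$, each with a decomposition $c+s\nu$. Include, for each $i$, a message with $\nu=-e_i$. Choose a code of fixed length $\ell$ whose maximal error probability is at most $\min(\omega/\sqrt K,\xi/2)$.

The profile $\tau^\circ$ alternates two phases. For $\ell$ stages, the players play a stage Nash equilibrium $\alpha^{\rm eq}$ and decode a message $\hat w$. For the next $N$ stages, they play the corresponding $\alpha^\nu$, independently at each stage.

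Given any message, the mean of $\hat w$ is within $\omega$ of it. Comparing support functions, the convex hull of these means contains $\mathcal W_0+\mathbb B_{r-2\omega}$. So, for $\delta$ near one and any target $\bar w\in\mathcal W'$, some lottery over the messages gives

$$
(1-\delta^\ell)u(\alpha^{\rm eq})+\delta^\ell\,\mathbb E[\hat w]=\bar w .
$$

**Verification.** The encoder $\sigma^w$ starts with the target $w$. After a playing phase $a_1,\dots,a_N$, its next target is $\bar w=\sum_t p_t\,\hat w'(a_t)\in\mathcal W'$, where $p_t=(1-\delta)\delta^{t-1}/(1-\delta^N)$. Since $\delta^N=1/(1+b)$,

$$
(1-\delta)\sum_{t=1}^N\delta^{t-1}u(a_t)+\delta^N\bar w
=\hat w+(1-\delta^N)\sum_{t=1}^Np_t\big(u(a_t)+y^\nu(a_t)-u(\alpha^\nu)\big).
$$

Whatever player $k$ does, the $k$-th coordinate of each summand on the right has nonpositive conditional mean. The mean is zero if he conforms. In a message phase he can neither gain nor affect the outputs. His accumulated utility plus the discounted target is therefore a bounded supermartingale, and a martingale if he conforms. This proves (a).

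For (b), the encoder always sends the message with $\nu=-e_i$. The message phases have total weight $o(1)$, so $i$ obtains at most $\upsilon_i+\xi/2+o(1)$. ∎

The profile $\tau^\circ$ uses only outputs received after it starts. Both conclusions therefore hold conditionally on any earlier history.

### A.2 Construction of strategies

We use the following result of Fudenberg and Maskin [9]. For each $\varepsilon>0$ and all $\delta$ close enough to one, every $v\in\mathcal U$ with $v_k\ge\upsilon_k+\varepsilon$ for all $k$ is the utility of a sequence of pure profiles whose continuation utilities stay within $\varepsilon$ of $v$. Take such a sequence, with $\varepsilon=\rho/8$, as the main plan.

Fix $v^\circ\in\operatorname{int}\mathcal U^\star$ and put $w=(1-\varepsilon)v+\varepsilon v^\circ$. As $v$ varies, $w$ stays in a compact subset of $\operatorname{int}\mathcal U^\star$. Apply Lemma 1 to this set with $\xi=\varepsilon$.

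Divide time into periods of $n=\lceil\varepsilon/(1-\delta)\rceil$ stages. A period raises a *flag* if the empirical law $\hat p$ of its outputs satisfies $D(\hat p\|V_{x_0})\ge C_1/2$. The players follow the main plan until the first flag, and then switch to $\tau^\circ$.

The encoder sends $x_0$ through the first period in which somebody leaves the plan, and $x_1$ afterwards. At the flag it switches to $\sigma^i$ if $i$ was the first to leave, with ties broken by index. If nobody left, it switches to $\sigma^w$.

### A.3 Equilibrium condition and utilities

Consider a history before the flag at which nobody has left the plan. By conforming, player $i$ obtains at least $v_i-3\varepsilon\ge\upsilon_i+5\varepsilon$. If he leaves, a flag is raised by the end of the next period with probability $1-o(1)$. He then obtains at most

$$
(1-\delta^{2n})+\upsilon_i+\varepsilon+o(1)\le\upsilon_i+3\varepsilon+o(1).
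$$

Any strategy is thus weakly improved by conforming from its first departure onward. Together with Lemma 1(a), this shows that the profile is an equilibrium.

By (9) in App. E, a period on the equilibrium path raises a flag with probability at most $(n+1)^{|\mathcal S_0|}e^{-nC_1/2}$. The distance from the equilibrium utility to $v$ is at most $\sqrt K/(1-\delta^n)$ times this bound. Since $nC_1/2\ge\rho C_1/(16(1-\delta))$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2(i)

Consider an equilibrium with law $\mathbb P$ and utility $v$. Let $\pi=(1-\delta)\sum_t\delta^{t-1}\mathbb P(a_t\ne a^\star)$. By (H1) there is a constant $c>0$ such that

$$
\lambda\cdot(u^\star-v)\ge c\,\pi,\qquad v_i\le u_i^\star+\pi . \tag{3}
$$

**The deviation.** Fix a tempted $i$ and $\eta>0$. Put $f=\max_{j\ne i}D_{ij}$ and $\Delta=u_i^\star-\upsilon_i^c$, and let $\varphi$ be as in (1). Starting from $z_0=0$, let $\alpha_t$ attain $\varphi(z_{t-1})$, and set

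$$
z_t=z_{t-1}+\frac{1-\delta}{\delta}\big(z_{t-1}+g_i(\alpha_t)\big).
$$

Let $N$ be the first index with $z_N\ge\Delta+\eta$. The increments are $O(1-\delta)$ and at least $(1-\delta)C_1/\varphi(0)$. Hence $N$ is of order $1/(1-\delta)$, and $\delta^N\ge c_0$ for a constant $c_0>0$. By Riemann approximation,

$$
(1-\delta)\sum_{t\le N}\big(C_1+f(\alpha_t)\big)=\delta\sum_{t\le N}\varphi(z_{t-1})(z_t-z_{t-1})\longrightarrow\int_0^{\Delta+\eta}\varphi . \tag{4}
$$

Let $i$ play $\alpha_1,\dots,\alpha_N$ independently, and then secure $\upsilon_i^c$ forever. Let $p$ be the probability that some opponent leaves $a^\star$ during the first $N$ stages. Because $\delta^Nz_N=(1-\delta)\sum_{t\le N}\delta^{t-1}g_i(\alpha_t)$, this deviation yields at least $u_i^\star+c_0\eta-p$. The equilibrium condition and (3) give $p+\pi\ge c_0\eta$. If $\pi\ge c_0\eta/2$, the loss is bounded below by a constant. So assume that $p\ge c_0\eta/2$.

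**Change of measure.** Consider two auxiliary processes in which the encoder follows $\sigma$ and the opponents' actions are frozen at $a^\star_{-i}$. Under $\mathbb Q$, player $i$ plays $\alpha_1,\dots,\alpha_N$. Under $\mathbb P'$, he plays $a_i^\star$. Let $B_j$ be the event that the strategy of $j$, applied to his observations, calls for an action other than $a_j^\star$ by stage $N$.

Coupling each process with the corresponding unfrozen one up to the first departure gives

$$
\mathbb Q\Big(\bigcup_{j\neq i} B_j\Big)=p,
\qquad
\mathbb P'(B_j)\le\mathbb P(\exists t\le N: a_t\ne a^\star)\le\frac{\pi}{(1-\delta)c_0}.
$$

Choose $j$ with $\mathbb Q(B_j)\ge p/K$. The event $B_j$ depends only on $(s_{0,t},s_{j,t})_{t\le N}$ and on $j$'s independent randomization.

Under either law, given $j$'s past observations, the next two signals are independent. The law of $s_{0,t}$ is a mixture of rows of $V$. By joint convexity, the divergence between two such mixtures is at most $C_1$. The log-likelihood ratio of $\mathbb Q$ to $\mathbb P'$ on these observations therefore has increments with conditional $\mathbb Q$-mean at most $C_1+f(\alpha_t)$. The increments are bounded, by (H2) and the positivity of $V$.

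By Chebyshev's inequality for martingales, the log-likelihood ratio is at most $\sum_t(C_1+f(\alpha_t))+N^{2/3}$ with $\mathbb Q$-probability $1-o(1)$. Hence

$$
\mathbb P'(B_j)\ge\Big(\frac{c_0\eta}{2K}-o(1)\Big)\exp\Big\{-\sum_{t\le N}\big(C_1+f(\alpha_t)\big)-N^{2/3}\Big\}.
$$

This bound is uniform over equilibria. Combine it with (3) and (4), let $\eta\to0$, and minimize over $i$. ∎

## Appendix C. Proof of Theorem 2(ii)

Fix $0<E<\mathcal E^-$. We construct equilibria with loss at most $\exp\{-(E-o(1))/(1-\delta)\}$.

### C.1 Parameters and statistical test

Put $\Delta_k=u_k^\star-\upsilon_k$. For a tempted $i$ and $j\ne i$, let $\varphi_{ij}$ be the function in (1) with $f=D_{ij}$, extended by $\varphi_{ij}(0)$ to $z<0$. Then $\Phi_{ij}(z)=\int_0^z\varphi_{ij}$ is increasing, concave and Lipschitz. Moreover,

$$
\varphi_{ij}(z)\big(z+g_i(\alpha)\big)\le C_1+D_{ij}(\alpha)\qquad\text{for all } z\in\mathbb R \text{ and all }\alpha. \tag{5}
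$$

Choose $\eta>0$ such that $4\eta<\Delta_k$ for all $k$, and $\Phi_{ij}(\Delta_i-4\eta)>E+\eta$ for all these pairs. Put

$$
T=1+2E/C_1,\qquad \Gamma=\eta e^{-T-1}.
$$

Let $\kappa$ and $\zeta$ be small constants. Divide time into periods of $n$ stages, where $n(1-\delta)\to\kappa$. Put $\beta=\delta^n$ and $M=\lceil 2E/(\kappa C_1)\rceil$, so that $M\kappa\le T$.

Each period has a fixed set of $n'\ge(1-\zeta)n$ *working stages*. At each of them, player $j$ records a symbol in the support of $\daleth_j(\cdot|a^\star)$. Let $\hat p$ and $\hat q_j$ be the empirical laws of the outputs and of these records over the working stages of a period.

The *channel score* of the period is $n'D(\hat p\|V_{x_0})$. The *score of player $j$* is the channel score plus $n'D(\hat q_j\|\daleth_j(\cdot|a^\star))$. At the end of a period, the channel or a player raises a *flag* if the corresponding scores of the last $M$ periods sum to at least $E/(1-\delta)$. Before period $M$, all periods so far are used. A channel flag implies a flag of every player.

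We need two facts.

- **(F1)** Call the data *nominal* if the pairs of outputs and records are i.i.d. with law $V_{x_0}\otimes\daleth_j(\cdot|a^\star)$. By (9), a flag on nominal data has probability at most $(n+1)^{M(|\mathcal S_0|+|\mathcal S_j|)}e^{-E/(1-\delta)}$.
- **(F2)** Suppose that $\zeta\le\frac14$ and that $x_1$ is sent at the working stages of $M$ consecutive periods. With probability $1-o(1)$, their channel scores sum to at least $(\frac32-o(1))E/(1-\delta)$, and the channel raises a flag.

**Lemma 2.** *The following holds for all small enough $\kappa$ and $\zeta$, and then for $\delta$ near one. Fix a player $i$, a stage and a history. Number the current period $0$. Let $J\ge0$ be the first period by whose end every opponent has raised a flag at least once. Suppose that:*

*(a) the input is $x_1$ at the working stages of periods $1,\dots,J$;*

*(b) with probability $1-o(1)$, in each of the periods $1,\dots,\min(J,M)$, all but $3\zeta n$ stages are working stages at which the opponents play $a^\star_{-i}$ and record their true signals;*

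*(c) the continuation utility of $i$ after period $J$ is at most $\upsilon_i+\eta$.*

*Then his continuation utility from the given stage is at most $u_i^\star-\Gamma$.*

*Proof.* By (a) and (F2), $J\le M$ with probability $1-o(1)$. Count stages from the start of period $1$, and put

$$
z_m=\beta^{-m}(1-\delta)\sum_{t\le mn}\delta^{t-1}\big(u_i(a_t)-u_i^\star\big).
$$

Then $|z_m|\le e^{T+1}$ for $m\le M$. Let $\hat\alpha_m$ be the empirical law of $i$'s actions in period $m$. By (b), with probability $1-o(1)$, every $1\le m\le\min(J,M)$ satisfies

$$
z_m-z_{m-1}=\kappa\big(z_{m-1}+g_i(\hat\alpha_m)\big)+O(\kappa^2+\kappa\zeta)+o(1), \tag{6}
$$

where the implied constant depends only on $T$.

By the martingale law of large numbers, the empirical law of $j$'s true signals in a period is within $o(1)$ of $\frac1n\sum_t\daleth_j(\cdot|a_t)$, with probability $1-o(1)$. By (b), $\hat q_j$ is then within $O(\zeta)+o(1)$ of $\daleth_j(\cdot|\hat\alpha_m,a^\star_{-i})$. The divergence from $\daleth_j(\cdot|a^\star)$ is uniformly continuous on laws carried by the common support. Hence $(1-\delta)$ times $j$'s score in period $m$ is at least

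$$
\kappa\big(C_1+D_{ij}(\hat\alpha_m)-h(\zeta)\big)-o(1),
$$

where $h(\zeta)\to0$ as $\zeta\to0$.

Suppose that $i$ is tempted and $1\le J\le M$. Some opponent $j$ has not flagged by the end of period $J-1$. His scores over periods $1,\dots,J-1$ therefore sum to less than $E/(1-\delta)$. Concavity gives $\Phi_{ij}(z_m)-\Phi_{ij}(z_{m-1})\le\varphi_{ij}(z_{m-1})(z_m-z_{m-1})$. Summing, and using (5), (6) and $M\kappa\le T$, we get

$$
\Phi_{ij}(z_{J-1})\le E+O\big(\kappa+\zeta+h(\zeta)\big)+o(1)\le E+\eta .
$$

So $z_{J-1}\le\Delta_i-4\eta$, and (6) gives $z_J\le\Delta_i-3\eta$ for small $\kappa$ and $\zeta$. This bound is immediate if $J=0$. It also holds if $i$ is not tempted, since then $g_i\le0$ and (6) gives $z_J\le O(\kappa+\zeta)+o(1)$.

By (c), the utility from the start of period $1$ is at most $u_i^\star-2\eta\beta^M+o(1)$. Including the rest of period $0$, the utility is at most $u_i^\star+\kappa-2\Gamma+o(1)$. It suffices to take $\kappa\le\Gamma/2$. ∎

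From now on $\kappa$, and hence $M$, is fixed.

### C.2 Public monitoring

Let every stage be a working stage, and let the players record the public signal. Their flags coincide, and the encoder sees them. Use the strategies of App. A.2 with this test and the constant main plan $a^\star$. In Lemma 1, take $\xi=\eta$ and an interior point $w$ within $\Gamma/2$ of $u^\star$.

Conforming yields at least $u_i^\star-\Gamma/2$. By Lemma 2, a first departure yields at most $u_i^\star-\Gamma$. The profile is therefore an equilibrium, and (F1) gives the required bound on its loss.

### C.3 Private monitoring: construction of strategies

Assume now that $u_k^\star<\max_a u_k(a)$ for all $k$.

**Settlement set.** The hyperplane $\{v_j=u_j^\star\}$ has points of $\mathcal U$ strictly on both sides, so it meets $\operatorname{int}\mathcal U$. Moving such a point toward $u^\star$, we obtain a vector $d^j$ with

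$$
d^j_j=0,\qquad u^\star+d^j\in\operatorname{int}\mathcal U^\star .
$$

Put $d^0=d^1$, $H=(K+1)(M+1)e^{3T+1}$ and $\varepsilon=\Gamma/(4H)$. The set

$$
\mathcal W_1=\big\{u^\star+sd:\ \varepsilon\le s\le\varepsilon H,\ d\in\operatorname{conv}\{d^0,\dots,d^K\}\big\}
$$

is a compact subset of $\operatorname{int}\mathcal U^\star$. Choose a compact neighbourhood $\mathcal W_0\subset\operatorname{int}\mathcal U^\star$ of it, whose points are within $\Gamma/2$ of $u^\star$ in each coordinate. Apply Lemma 1 to $\mathcal W_0$ with $\xi=\eta$. The constant $\zeta$ is chosen after $\mathcal W_0$, as small as needed below.

**Block structure.** Take a code of length $\ell$ for the *statuses* $0,1,\dots,K$, with maximal error probability at most $\zeta$. A *round* consists of $\ell$ stages carrying a status, followed by $L=\lceil2\ell/\zeta\rceil$ working stages. A period consists of a whole number of rounds followed by one *report stage*.

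**Duties.** Player $j$ *reports* by playing an action other than $a_j^\star$ at a report stage. He is *on duty* in all periods after his first report.

In a round, he *punishes $i$* if he is available, as defined next, and the decoded status is $i\notin\{0,j\}$. His *discrepancy* for $i$ is $\sum_t(e_{a_{j,t}}-\bar\alpha^i_j)$. The sum runs over the working stages of the current period at which he has punished $i$, and $e_a$ is the point mass at $a$. He is *available* at the start of a round if he is on duty and all his discrepancies have $\ell_1$-norm at most $\zeta n$. Both he and the encoder know whether he is available.

**Compliance.** A player *complies* if he plays $a_j^\star$ at all stages before the settlement, with two exceptions. Any action is allowed at report stages, and at the working stages where he punishes. The first player who fails to comply is *guilty*, with ties broken by index.

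**Strategies of the players.** Player $j$ complies, and he reports exactly when his flag is raised. When punishing $i$, he plays $\bar\alpha^i_j$ independently at each stage. He records his true signals in rounds with decoded status $0$. In other rounds he records independent samples from $\daleth_j(\cdot|a^\star)$.

Let $F_m^0$ indicate a channel flag in period $m$, and let $F_m^j$ indicate a report by $j$. Define

$$
\mu=\min\Big\{m:\sum_{j=0}^KF_m^j\ge1\Big\},\qquad \Theta=M+\min\{m:F_m^0=1\}.
$$

Both are almost surely finite, since $V$ is positive. Also $\Theta\ge\mu+M$, and $\Theta$ is public. After period $\Theta$, all players switch to $\tau^\circ$.

**Strategy of the encoder.** While nobody is guilty, the encoder sends status $0$. At working stages it sends $x_0$ through period $\mu+M$, and $x_1$ afterwards. After period $\Theta$ it uses $\sigma^w$, with $w$ defined by (8) below.

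If $i$ becomes guilty, the encoder sends $x_1$ at all working stages from the next period on. In those periods it sends status $i$ if all opponents of $i$ are on duty, and status $0$ otherwise. After period $\Theta$ it uses $\sigma^i$.

### C.4 Equilibrium condition: compliant deviations

Fix a player $k$, and let the others follow their strategies. Let $k$ use any compliant strategy, followed by $\tau_k^\circ$. We define $w_k$ so that his utility does not depend on this strategy.

For $\mu\le m\le\Theta$, the conditional law of $\Theta$ after period $m$ depends only on $\mu$ and the past outputs. The encoder therefore knows

$$
q_m=\mathbb P(\Theta\le m+3M\mid\text{history through period }m),
$$

$$
\psi=1-\mathbb E\big[\beta^{(\Theta-\mu-3M)^+}\mid\text{history through period }\mu+M\big].
$$

By (F2), $q_m=1-o(1)$ and $\psi=o(1)$.

**Step 1: a baseline settlement.** Put

$$
\Pi=\sum_{m=\mu}^{\mu+M}\beta^m\sum_{j=0}^KF_m^j\,d^j,
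\qquad
\bar w=u^\star+\varepsilon\beta^{-\min(\Theta,\,\mu+3M)}\,\Pi .
$$

At least one indicator equals one at $m=\mu$, and $\beta^{-3M}\le e^{3T+1}$. Hence $\bar w\in\mathcal W_1$. Since $d^k_k=0$, the indicators $F^k_m$ have coefficient zero in $\Pi_k$.

The event $\{\mu\ge m-M\}$ is decided before the periods used by the tests of period $m$. On this event, those periods precede the settlement and carry the input $x_0$. Compliant players play $a^\star$ in rounds with decoded status $0$, and the records in other rounds are simulated. So the data of these tests are nominal, whatever $k$ does.

Let $\pi_m^j$ be the nominal probability of flag $j$ in period $m$, and put $c_m=\sum_{j=0}^K\pi_m^jd_k^j$. The indicators vanish before $\mu$, so

$$
\mathbb E[\Pi_k]=\sum_m\beta^mc_m\,\mathbb P(\mu\ge m-M)
=\sum_m\beta^mc_m-\mathbb E\sum_{m>\mu+M}\beta^mc_m .
$$

It follows that

$$
\mathbb E\big[\beta^\Theta(\bar w_k-u_k^\star)\big]=\varepsilon\sum_m\beta^mc_m+\mathbb E[Y],
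\qquad
Y=-\varepsilon\psi\,\Pi_k-\varepsilon\sum_{m>\mu+M}\beta^mc_m . \tag{7}
$$

The encoder knows $Y$ after period $\mu+M$, and $|Y|=o(1)\,\beta^{\mu+M}$.

**Step 2: utilities before the settlement.** Consider a round whose set of available players is $\mathcal P$. For $i\ge1$, let $\alpha^{i,\mathcal P}$ be the profile in which each $j\in\mathcal P\setminus\{i\}$ plays $\bar\alpha_j^i$ and the others play their part of $a^\star$. Put $\alpha^{0,\mathcal P}=a^\star$. Let $p_i$ be the probability of decoding $i$ when status $0$ is sent, and let $\hat\imath$ be the decoded status. At a working stage of the round, define

$$
\chi_t=\sum_{i\ge1}p_i\big(u_k(\alpha^{i,\mathcal P})-u_k^\star\big)
+\Big[u_k(a_{k,t},\alpha_{-k}^{\hat\imath,\mathcal P})-u_k(\alpha^{\hat\imath,\mathcal P})\Big].
$$

Given the history at the start of the round, $\chi_t$ and $u_k(a_t)-u_k^\star$ have the same mean. At all other stages put $\chi_t=u_k(a_t)-u_k^\star$.

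Let $X_m=(1-\delta)\sum_t\delta^{t-1}\chi_t$, summed over period $m$, and add $Y$ to it when $m=\mu+M$. The encoder knows $X_m$ after period $m$, and $X_m=0$ for $m<\mu$.

We claim that $|X_m|\le(C\zeta+o(1))\beta^m$, with $C$ depending only on $K$. The first term of $\chi_t$ is at most $\zeta$ in absolute value. Status stages contribute zero, and the report stage contributes $o(1)\beta^m$.

It remains to bound the bracket, which vanishes unless $k$ punishes. For fixed $\hat\imath$ and $\mathcal P$, it is a linear function, with coefficients in $[0,1]$, of the increment of his discrepancy. A discrepancy never exceeds $\zeta n+2L$ in norm. Within a period the set $\mathcal P$ only shrinks, so it is constant on at most $K+1$ intervals. Summation by parts on each interval, for each status, bounds the total contribution by

$$
2K(K+1)(\zeta n+2L)(1-\delta)\beta^{m-1}.
$$

This proves the claim.

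**Step 3: the exact refund.** Define

$$
w_k=\bar w_k-\beta^{-\Theta}\sum_{m=\mu}^{\Theta}\frac{\mathbf 1\{\Theta\le m+3M\}}{q_m}\,X_m . \tag{8}
$$

At most $3M+1$ terms are nonzero, so

$$
|w_k-\bar w_k|\le2(3M+1)e^{3T+1}(C\zeta+o(1)).
$$

Thus $w\in\mathcal W_0$ on every compliant history, for $\zeta$ small and $\delta$ near one.

By the definition of $q_m$, we have $\mathbb E[\beta^\Theta(w_k-\bar w_k)]=-\mathbb E\sum_{m=\mu}^\Theta X_m$. This cancels the excess utilities of Step 2 and the term $\mathbb E[Y]$ in (7). Every compliant strategy therefore gives player $k$ exactly

$$
u_k^\star+\varepsilon\sum_m\beta^mc_m .
$$

By Lemma 1(a), he cannot improve on this by leaving $\tau_k^\circ$ after period $\Theta$.

### C.5 Equilibrium condition: non-compliant deviations

Consider a history at which player $i$ is about to become guilty.

If he complies instead, the play leaves $a^\star$ before the settlement only in the current round, at report stages, and in rounds with a wrongly decoded status. His continuation utility is then at least $u_i^\star-\Gamma/2-\zeta-o(1)$.

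If he becomes guilty, we check the hypotheses of Lemma 2.

- Condition (a) holds by construction. A channel flag puts all opponents on duty, so period $J$ is no later than period $\Theta$.
- Through period $J$ the encoder sends status $0$. With probability $1-o(1)$, at most a fraction $2\zeta$ of the rounds of each of the periods $1,\dots,\min(J,M)$ is decoded wrongly. This gives (b).
- After period $J$ the encoder sends status $i$, and all opponents are on duty. Their discrepancies are martingales with bounded increments. By Kolmogorov's inequality, they all remain available throughout a given period with probability $1-o(1)$. So $i$ earns on average at most $\upsilon_i+2\zeta+o(1)$ in each period up to $\Theta$. Afterwards he earns at most $\upsilon_i+\eta$, by Lemma 1(b). This gives (c) when $2\zeta<\eta$.

His continuation utility is therefore at most $u_i^\star-\Gamma$. For $\zeta<\Gamma/2$, complying is strictly better.

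### C.6 Conclusion

By App. C.5, every strategy is weakly improved by a compliant one. By App. C.4, no compliant strategy does better than the prescribed one. The profile is thus an exact Nash equilibrium. By (F1),

$$
\Big|\varepsilon\sum_m\beta^mc_m\Big|\le\exp\Big\{-\frac{E-o(1)}{1-\delta}\Big\}.
$$

Letting $E\uparrow\mathcal E^-$ completes the proof. ∎

## Appendix D. Proofs of the propositions

**Proposition 1.** Let $b_i$ be an action with $g=g_i(b_i)>0$. Player $i$ draws his first action as prescribed. If it is $a_i^\star$, he plays $b_i$ instead. He then continues as if he had played the action drawn.

Consider the record of all signals and actions, with the drawn action in place of the played one. The deviation changes the conditional laws of only the first signal profile and the outputs at stages $2,\dots,m+1$. The density of the record with respect to its equilibrium law is therefore at most $\Lambda=\daleth_{\min}^{-1}V_{\min}^{-m}$, where $\daleth_{\min}$ is the smallest positive entry of $\daleth$.

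With $\pi$ as in App. B, the deviation yields at least $u_i^\star+(1-\delta)g-\Lambda\pi$. By (3), $\pi\ge(1-\delta)g/(\Lambda+1)$, and the claim follows. ∎

**Proposition 2.** Let $f$ be $D_{ij}$ or $\max_jD_{ij}$. Linear independence and Pinsker's inequality give $g_i(\alpha)\le G\sqrt{f(\alpha)}$ for a constant $G$. Since $\sqrt f/(C_1+f)\le1/(2\sqrt{C_1})$, we obtain

$$
\varphi(z)\ge\frac{C_1}{z+G\sqrt{C_1}/2}.
$$

Conversely, fix $\xi>0$. Put weight $\xi\sqrt{C_1}$ on an action with gain $g>0$, and the rest on $a_i^\star$. Bounding the divergence by the $\chi^2$-divergence gives $f\le G'\xi^2C_1$ for a constant $G'$. Hence

$$
\varphi(z)\le\frac{(1+G'\xi^2)\,C_1}{z+\xi g\sqrt{C_1}}.
$$

Integrate both bounds, let $C_1\to0$, and then let $\xi\to0$. ∎

## Appendix E. Review of types

Let $\hat p$ be the empirical law of $n$ independent samples from a law $p$ on a finite set $\mathcal S$. It takes at most $(n+1)^{|\mathcal S|}$ values, and each value $p'$ has probability at most $e^{-nD(p'\|p)}$ [6]. For independent samples of size $n$ from laws $p_1,\dots,p_R$ on $\mathcal S^1,\dots,\mathcal S^R$, a union bound therefore gives

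$$
\mathbb P\Big(\sum_{l=1}^R nD(\hat p_l\|p_l)\ge h\Big)\le(n+1)^{\sum_l|\mathcal S^l|}\,e^{-h}. \tag{9}
$$

The finite codes used in the proofs exist because $V_{x_0}\ne V_{x_1}$: write each message in binary and repeat each bit often enough.
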